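# Competing with the Best Attention in Smoothed Online Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed online multi-task learning, each of $K$ tasks trains on a mixture of all tasks' examples, weighted by an attention vector. This paper asks how close an online forecaster can come to the loss actually incurred under the best attention in hindsight, and determines the minimax regret up to logarithmic factors. With step size $T^{-1/2}$ and a constant level of sharing, the regret against the best sequence of attention vectors is $\Theta(T^{3/4}\log^{1/4}K)$. A polynomial-time algorithm attains this rate, whereas optimal dynamic regret bounds give $T^{7/8}$. Against the best fixed attention, the regret is $\tilde\Theta(T^{3/4})$ for passive updates, even with two tasks, and $\tilde\Theta(\min\{\sqrt{KT},T^{3/4}\})$ for aggressive updates. Under a standard cryptographic assumption, we also find the best exponent attainable in polynomial time at every level of sharing.

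## 1 Introduction

Murugesan, Liu, Carbonell and Yang [1] proposed a simple way for related tasks to share a data stream. Each learner reserves a weight $\alpha$, the *concentration factor*, for its own examples. It spreads the remaining weight over all tasks according to an *attention* vector, and takes a subgradient step on the weighted hinge loss. Their algorithm, OSMTL, adapts the attention by exponential weights, and in their experiments it outperforms a baseline with fixed weights.

Their regret bound compares the learner with a fixed linear predictor. Its proof does not use the rule that updates the attention, so it cannot tell whether good attention has been learned. This suggests a different benchmark. Once the stream has ended, rerun the learner with every possible attention and keep the smallest loss. *How close to that loss can one come online?*

The benchmark is awkward because changing the attention changes the whole trajectory. The total loss is neither convex nor continuous in the attention. Nevertheless, we find the minimax regret against both fixed and time-varying attention. It is governed by the total distance that shared examples can move the learner. It also depends polynomially on a choice that looks minor: whether the learner consults other tasks on every round, or only when it suffers a loss on its own. Finally, we determine how much of this rate is achievable in polynomial time.

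### 1.1 Related Work

Online multi-task methods either take the task relationships as given [2, 3] or learn them [4, 5]. Guarantees in this line of work, including those that adapt to the best relationship matrix, compare with fixed predictors. They do not compare with the realized loss of the best-tuned learner. Realized performance has been used as a benchmark for the learning rate of Hedge [6]. Chen and Hazan [7] compete with classes of optimizers on quadratic and smooth objectives, through a control formulation whose disturbances come from the trajectory actually played.

The strongest existing result we know of that applies directly to our benchmark is the optimal dynamic regret bound $O(\sqrt{T(D^2+DP)})$, for comparators of norm $D$ and path length $P$ [8]. Here it gives $T^{7/8}$ (Section 2.2).

Our upper bounds borrow several ideas: following a model of the comparator's dynamics [9], the near-contractivity of nonsmooth subgradient steps [10], and Maurey's sampling argument [11]. The potential of our efficient algorithm is a functional form of the Wills functional [12], which Mourtada [13] linked to sequential prediction over a fixed set of Gaussian means. Its analysis uses the known fact that a log-smooth density has a sub-Gaussian score (see [14]).

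Our lower bounds use blocks of random labels as in [15], and cryptographic hardness in the tradition of [16]. Chatziafratis, Roughgarden and Wang [17] showed that gradient descent on hinge losses can simulate circuits. Our simulation must also read its input from the attention, and produce outputs far larger than the step size at almost no loss.

## 2 Learning the Attention

### 2.1 Setup

The learners of different tasks do not interact, so we fix task 1 as the *target*. At round $t\in[T]$, task $j\in[K]$ has an instance $x_{t,j}\in\mathbb R^d$ with $\|x_{t,j}\|\le1$ and a label $y_{t,j}\in\{\pm1\}$. Write $z_{t,j}=y_{t,j}x_{t,j}$ and $z_{t,0}=0$. The hinge loss and its subgradient are

$$\ell_{t,j}(w)=(1-\langle w,z_{t,j}\rangle)_+,\qquad g_{t,j}(w)=-\mathbf 1[\langle w,z_{t,j}\rangle<1]\,z_{t,j}.$$

We abbreviate $\ell_t=\ell_{t,1}$ and $g_t=g_{t,1}$.

Let $\alpha\in[0,1)$ and $\beta=1-\alpha$. A *schedule* $\mathbf p$ is a sequence of attention vectors $p_t$ in the simplex $\Delta^{K-1}$. It defines a *reference learner* with $w_1=0$ and

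$$w_{t+1}=w_t-C\alpha\,g_t(w_t)-C\beta\,\chi_t\sum_{j\in[K]}p_{t,j}\,g_{t,j}(w_t).\tag{1}$$

The *passive* rule has $\chi_t=\mathbf 1[\langle w_t,z_{t,1}\rangle<1]$, as in Algorithm 2 of [1]. The *aggressive* rule, mentioned there as an alternative, has $\chi_t=1$. The loss of the schedule is $L(\mathbf p)=\sum_t\ell_t(w_t)$.

A *forecaster* knows the parameters and sees $x_{t,1}$ and all past examples. It outputs $\hat y_t\in\mathbb R$, possibly at random, and loses $\hat L=\sum_t(1-y_{t,1}\hat y_t)_+$. Its regret is $\mathbb E\hat L-\inf_{\mathbf p}L(\mathbf p)$. Let $\mathcal R^{\rm sch}$ be the minimax regret, with the worst case taken over dimensions and over sequences fixed in advance. Let $\mathcal R^{\rm fix}\le\mathcal R^{\rm sch}$ be the same quantity when only constant schedules are allowed.

Throughout, $K\ge2$, $T\ge16$ and $0<C\le2/\sqrt T$. This includes the step size recommended in [1]. Define

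$$B=\beta CT,\qquad \rho=\sqrt{2\ln(K+1)}.$$

We call $B$ the *sharing budget*. The map $\operatorname{clip}$ projects a real number onto $[-1,1]$.

### 2.2 Motivation

Two natural approaches fall short.

(i) *Exponential attention.* OSMTL multiplies each $p_{t,j}$ by a decreasing exponential of $\ell_{t,j}(w_t)$ and renormalizes. Take $d=1$, $K=2$, $z_{t,1}=\beta/4$, $z_{t,2}=-1$ and uniform initial attention. While $w_t\le0$, task 2 has no larger loss than the target, so $p_{t,2}\ge1/2$. The step is then negative if $w_t>-1$, and at most 1 otherwise. Hence $w_t\le0$ forever, and OSMTL loses at least $T$. The fixed attention $(1,0)$ loses at most $1+16/(C\beta^2)$. For constant $\alpha$ and $C=T^{-1/2}$, the regret is linear.

(ii) *Dynamic regret.* Update (1) gives $\|w_{t+1}\|^2\le\|w_t\|^2+2C+C^2$. Thus reference learners have norm $O(\sqrt{CT})$ and path length at most $CT$. At $C=T^{-1/2}$, the bound of [8] is $O(T^{7/8})$. This ignores the fact that the forecaster knows the few directions in which a reference learner can move.

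### 2.3 Mixture Formulation

Our first algorithm replaces the many small steps taken on shared examples by rare, large, random jumps. The jumps are cheap to describe. Extra descent on the target loss compensates for the error they introduce.

> **Algorithm 1: Jump Mixture.** Set $q=\beta C/\rho$ and $\gamma=\sqrt{\rho B/T}+C$.
>
> 1. Index experts by $\omega\in\{*,0,1,\dots,K\}^T$. Under the prior $P$, the $\omega_t$ are independent, equal to $*$ with probability $1-q$, and otherwise uniform on $\{0,\dots,K\}$.
> 2. Expert $\omega$ runs $v_1=0$ and $v_{t+1}=v_t-(\gamma+\alpha C)g_t(v_t)+\rho z_{t,\omega_t}$, where $z_{t,*}=0$.
> 3. Predict the average of $\operatorname{clip}\langle v_t,x_{t,1}\rangle$ under exponential weights with prior $P$ and rate $\gamma$, using the losses of the clipped predictions.

### 2.4 Convex Formulation

Algorithm 1 has exponentially many experts. For an efficient method, observe that every step of (1) lies in $\mathcal A_t=C\operatorname{conv}\{z_{t,0},\dots,z_{t,K}\}$. Call a path *feasible* if $u_1=0$ and $u_{s+1}-u_s\in\mathcal A_s$ for every $s$. Define

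$$H_t(v)=\min_{\text{feasible }u_1,\dots,u_t}\ \frac12\|v-u_t\|^2+\gamma\sum_{s<t}\ell_s(u_s).\tag{2}$$

This is a convex quadratic program. Its optimal endpoint $u_t$ is unique, and we denote it by $\pi_t(v)$.

> **Algorithm 2: Envelope Forecaster.** Set $\gamma=\sqrt{\rho C}$. At round $t$:
>
> 1. Draw $v\in\mathbb R^d$ with density proportional to $e^{-H_t(v)}$.
> 2. Predict $\operatorname{clip}\langle\pi_t(v),x_{t,1}\rangle$.

### 2.5 Regret Bounds

**Theorem 1.** *There are absolute constants $c,B_0>0$ such that the following hold whenever $B\ge B_0$.*

*(a) Under either rule, $\mathcal R^{\rm sch}\le2\sqrt{\rho BT}+5\sqrt T$. If $3\le K\le2^B$, then also $\mathcal R^{\rm sch}\ge c\sqrt{\rho BT}$.*

*(b) Under the passive rule, $\mathcal R^{\rm fix}\ge c\sqrt{BT}$ for every $K\ge2$.*

*(c) Under the aggressive rule,*

$$c\sqrt{T\min\{K,B\}}\ \le\ \mathcal R^{\rm fix}\ \le\ \sqrt{2KT\ln(3T)}+15\sqrt T.$$

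**Theorem 2.** *Under either rule, Algorithm 2 has regret at most $2T\sqrt{\rho C}$ against all schedules, simultaneously for all $\alpha$. It can be run in time polynomial in $d,K,T$ with $O(1)$ additional regret. There is also a projected gradient method that uses only the target's examples and has regret at most $4(B+2)\sqrt T$ against all schedules.*

The better of these two efficient bounds is essentially optimal under the following assumption. It follows from either the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers [18].

**Assumption (pseudorandom functions in NC¹).** There is a family $F_s:\{0,1\}^\nu\to\{0,1\}$ with efficiently sampled keys $s$ and two properties. The map $(s,i)\mapsto F_s(i)$ has efficiently constructible circuits of fan-in two and depth $O(\log\nu)$. No polynomial-size oracle circuit distinguishes $F_s$ from a random function with non-negligible advantage.

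**Theorem 3.** *Suppose the assumption holds, and fix $\delta>0$. Let $K$ and the rationals $C,\alpha$ be computable from $T$ in time polynomial in $T$, with $B\ge T^\delta$ and $T^\delta\le K\le T^{O(1)}$. Under either rule, for every polynomial-time forecaster and all large $T$, some rational input of polynomial size forces regret at least*

$$T^{-\delta}\sqrt{T\min\{B^2,CT\}}$$

*against the best fixed attention.*

**Corollary 4.** *Let $C\asymp T^{-1/2}$, $1-\alpha\asymp T^{-b}$ and $K\asymp T^\kappa$, with $0\le b<1/2$ and $\kappa>0$. The optimal exponents of $T$ in the regret are those in Table 1. The last column is under the hypotheses of Theorem 3.*

Table 1: Optimal regret exponents.

| Benchmark | Any forecaster | Polynomial time |
|---|---|---|
| Best schedule, either rule | $3/4-b/2$ | $\min\{3/4,\ 1-b\}$ |
| Best fixed attention, passive | $3/4-b/2$ | $\min\{3/4,\ 1-b\}$ |
| Best fixed attention, aggressive | $\min\{(1+\kappa)/2,\ 3/4-b/2\}$ | $\min\{3/4,\ 1-b\}$ |

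The supplementary material contains all proofs. We note four consequences.

1. **The update rule changes the exponent.** With two tasks, constant $\alpha$ and $C=T^{-1/2}$, the regret against fixed attention is $\Theta(T^{3/4})$ for passive updates and $\tilde\Theta(\sqrt T)$ for aggressive ones. Under the passive rule, one real parameter is as hard to compete with as an arbitrary schedule.

2. **Norm and path length do not capture the problem.** For constant $\alpha$, Algorithm 2 is minimax optimal against schedules up to a constant factor, including its dependence on $K$. The rate $T^{7/8}$ becomes necessary only when $\log K$ reaches order $\sqrt T$.

3. **There is a computational gap.** For every $0<b<1/2$, efficient forecasters have a strictly worse exponent than unrestricted ones, although all models are linear and all losses are convex.

4. **Light sharing cannot be exploited efficiently in the worst case.** For $b\ge1/4$, the optimal polynomial-time exponent is attained by ignoring the other tasks. The tuning in Corollary 2 of [1] gives exactly $B=1$. There, a single-task method comes within $12\sqrt T$ of every schedule on every sequence.

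## 3 Conclusion

We determined, up to logarithmic factors, the cost of competing with the best attention in hindsight, and found the optimal polynomial-time exponent under a cryptographic assumption. The results are worst-case. The lower bounds let the dimension grow with $T$, and Theorem 1(b) uses finely tuned thresholds. Our forecasters are not themselves of the form (1). Whether a learner that controls only its attention can match them remains open.

---

# Supplementary Material

## Theoretical Proofs

### Preliminaries

Under either rule, a reference learner satisfies

$$w_{t+1}=w_t-\alpha Cg_t(w_t)+\beta C\sum_{j=0}^Kc_{t,j}z_{t,j}\tag{3}$$

for some probability vectors $c_t$. For all $v,w$, we have $\|g_{t,j}(v)-g_{t,j}(w)\|\le1$, and convexity gives

$$\langle v-w,g_{t,j}(v)-g_{t,j}(w)\rangle\ge0,\qquad\langle v-w,g_t(v)\rangle\ge\ell_t(v)-\ell_t(w).\tag{4}$$

The clipped loss $\bar\ell_t(v)=1-y_{t,1}\operatorname{clip}\langle v,x_{t,1}\rangle$ lies in $[0,2]$ and is at most $\ell_t(v)$. For any random $v$, Hoeffding's lemma gives

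$$\ln\mathbb Ee^{-\gamma\bar\ell_t(v)}\le-\gamma\,\mathbb E\bar\ell_t(v)+\gamma^2/2.\tag{5}$$

Summing (5) and using $-\ln\mathbb E_Pe^{-f}\le\mathbb E_Qf+D_{\rm KL}(Q\|P)$ gives the standard bound for exponential weights. For every distribution $Q$ over experts,

$$\hat L\le\mathbb E_Q\sum_t\ell_t(v_t)+\frac{D_{\rm KL}(Q\|P)}\gamma+\frac{\gamma T}2.\tag{6}$$

**Conventions for lower bounds.** We use random sequences that do not depend on the forecaster's predictions, so it suffices to bound the expected regret. A task *presents* $z$ if its example is $(z,+1)$. Tasks that are not mentioned present $0$. A *fresh* vector is a coordinate vector not used before.

The target *idles* if its instance is $0$ and its label is a fair coin. On such a round, $\chi_t=1$ and every reference learner loses exactly 1. On any round with a fair target label, every forecaster loses at least 1 in expectation. Constructions shorter than $T$ are padded with idle rounds.

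A construction with $m$ *tests* sets $h=\lfloor\sqrt{T/m}/64\rfloor$. A test of a unit vector $e$ lasts $h^2$ rounds. The target has instance $e$ with fair labels until their sum reaches $\pm h$, and idles afterwards. Let $S$ be the sum of the labels on the non-idle rounds.

We will always have $m\le B^{3/2}$, while $T\ge B^2/4$. So $h\ge1$ when $B$ is large, and

$$mh^2\le T/4096,\qquad mh\ge\sqrt{mT}/128,\qquad Ch\le1/(32\sqrt m).\tag{7}$$

**Lemma 5.** *The sum $S$ is symmetric and $\mathbb E|S|\ge h/2$. Suppose a reference learner enters a test with $\langle w,e\rangle=a$, where $|a|\le1/2$, and uses constant attention $p$ during it. Put $\eta=\alpha+\beta p_1$. For every label sequence, the learner moves by $C\eta Se$ and loses at most $h^2-aS+h/(64\sqrt m)$.*

*Proof.* Symmetry is clear. Let $\tau$ be the number of non-idle rounds, and let $\pi=\Pr(|S|=h)$. Then $\mathbb E|S|\ge h\pi$, and $h\,\mathbb E|S|\ge\mathbb ES^2=\mathbb E\tau\ge h^2(1-\pi)$. Hence $\mathbb E|S|\ge h/2$.

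The target margin stays below $1/2+Ch<1$, so every non-idle round updates. With $S_i$ denoting the partial sums, the loss is

$$h^2-\sum_{i\le\tau}y_i(a+C\eta S_{i-1})=h^2-aS-\tfrac12C\eta(S^2-\tau)\le h^2-aS+\tfrac12Ch^2.$$

Now apply (7). $\square$

### Proof of Theorem 1

**Part (a), upper bound.** Run Algorithm 1, and fix a reference learner with representation (3). Under $Q$, let the $\omega_t$ be independent, equal to $*$ with probability $1-q$ and to $j$ with probability $qc_{t,j}$. Then

$$D_{\rm KL}(Q\|P)\le Tq\ln(K+1)=\rho B/2.$$

Under $Q$, the jump $\rho z_{t,\omega_t}$ is independent of $v_t$. Its mean is the last term of (3), and its second moment is at most $q\rho^2=\beta C\rho$. By (4),

$$\begin{aligned}\mathbb E_Q\|v_{t+1}-w_{t+1}\|^2&\le\mathbb E_Q\big\|v_t-w_t-\gamma g_t(v_t)-\alpha C\big(g_t(v_t)-g_t(w_t)\big)\big\|^2+\beta C\rho\\&\le\mathbb E_Q\|v_t-w_t\|^2-2\gamma\,\mathbb E_Q[\ell_t(v_t)-\ell_t(w_t)]+(\gamma+C)^2+\beta C\rho.\end{aligned}$$

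Sum over $t$ and apply (6). The regret is at most

$$\gamma T+CT+\frac{C^2T}{2\gamma}+\frac{\rho B}\gamma\le2\sqrt{\rho BT}+\frac52CT\le2\sqrt{\rho BT}+5\sqrt T.$$

**Part (a), lower bound.** Let $r=\min\{\lfloor\log_2(K-1)\rfloor,\lfloor B/8\rfloor\}$, so that $r\asymp\rho^2$. Label $2^r$ of the non-target tasks by the vectors $\sigma\in\{\pm1\}^r$. The target idles outside tests.

Take a vector $u$ of norm $\sqrt r/2$ in a fresh direction. For $N_0=\lceil r/(\beta C)\rceil\le T/4$ rounds, task 2 presents $u/(N_0\beta C)$. Its margin is at most $1/4$, so a learner attending only to task 2 ends at $u$.

Next run $n=\lfloor B/(4\sqrt r)\rfloor$ stages. At the start of each stage, the state $u$ of our chosen reference learner will be a function of past labels, with

$$\sqrt r/2\le\|u\|\le17\sqrt r/32.$$

Take fresh $e_1,\dots,e_r$ and consider the curves

$$\Gamma_\sigma(\phi)=u\cos\phi+\tfrac12\sin\phi\sum_i\sigma_ie_i,\qquad0\le\phi\le\pi/2.$$

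Each has nonincreasing norm and speed at most $\|u\|$. Divide $[0,\pi/2]$ into $N=\lceil\sqrt r/(\beta C)\rceil$ equal parts. Every resulting chord has length at most $\beta C$, and has nonpositive inner product with its starting point.

For $N$ rounds, task $\sigma$ presents the successive chords of $\Gamma_\sigma$, divided by $\beta C$. A learner attending only to task $\sigma$ follows these chords and ends at $\frac12\sum_i\sigma_ie_i$. Now test $e_1,\dots,e_r$, obtaining $S_1,\dots,S_r$.

In hindsight, attend throughout the stage to the task with $\sigma_i=\operatorname{sign}S_i$, taking $+1$ at zero. After the tests, coordinate $i$ has absolute value $1/2+C\alpha|S_i|\in[1/2,17/32]$. This restores the invariant.

The stages use at most $T/2$ rounds outside tests. There are $m=nr=\Omega(\rho B)$ tests. By Lemma 5 and (7), the expected regret is at least $m(h/4-h/64)=\Omega(\sqrt{\rho BT})$.

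**Part (b).** Consider fixed attentions that put total weight $\theta\in(\beta/2,\beta)$ on task 2 and $1-\theta$ on the target. We run $m=\lfloor B/16\rfloor$ stages. Each stage receives a nonempty open interval $I$ of values of $\theta$ and passes on a subinterval. It picks $\theta_0\in I$ and fresh vectors $f,e$, and has four phases.

*Charging.* For $N_1=\lceil6/(\beta C)\rceil$ rounds, the target idles and task 2 presents $f/3$. All these rounds update, and the $f$-coordinate becomes $r(\theta)=N_1C\theta/3\in(1,3)$.

*Splitting.* For one round, the target presents $f/r(\theta_0)$ and task 2 presents $e$. A passive learner updates exactly when $\theta<\theta_0$. Let $v$ and $u$ be the limits of the resulting states, in the plane of $f$ and $e$, as $\theta\uparrow\theta_0$ and $\theta\downarrow\theta_0$ respectively. Then

$$0<v_f-u_f\le C,\qquad v_e=C\theta_0,\qquad u_e=0.$$

*Amplifying.* Put $N_2=\lfloor1/(2\beta C)\rfloor\ge1/(4\beta C)$. For $N_2-1$ further rounds, we evolve $u$ and $v$ with parameter $\theta_0$. In each round, choose $r$ strictly between $u_f$ and $v_f$, so that $r>1$. The target presents $f/r$. Task 2 presents $e$ if $v_f<u_f$, and $-e$ otherwise.

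Only the state with the smaller $f$-coordinate updates. That coordinate rises by $C(1-\theta_0)/r\in(0,C]$, so $|u_f-v_f|\le C$ persists. At most one choice of $r$ produces a tie, and we avoid it. Both states lose less than $C$ in the round.

The $e$-coordinates stay below $1/2$ in absolute value, because $N_2C\theta_0<1/2$. Hence task 2 always has margin below 1, and $v_e-u_e$ rises by $C\theta_0$ in every round. At the end, $v_e-u_e=N_2C\theta_0>1/8$. Put $\bar a=(u_e+v_e)/2$.

Every margin comparison after the split is strict. By continuity, there are nonempty open intervals $I_+,I_-\subset I$, just left and just right of $\theta_0$ respectively, with the following property. For $\theta\in I_\pm$, the loss in each of these $N_2$ rounds is below $C$, and the final $e$-coordinate $a$ satisfies $|a|<1/2$ and $\pm(a-\bar a)>1/16$.

*Testing.* Test $e$. Pass on $I_+$ if $S\ge0$, and $I_-$ otherwise.

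Outside tests, the stages use at most $7m/(\beta C)\le7T/16$ rounds. Any $\theta$ in the last interval has $aS\ge\bar aS+|S|/16$ in every stage. Since $\bar a$ is determined before its test, $\mathbb E[\bar aS]=0$. By Lemma 5 and (7), the expected regret is at least

$$m(h/32-h/64)-CT\ge\sqrt{mT}/8192-2\sqrt T.$$

This is $\Omega(\sqrt{BT})$ when $B_0$ is large enough.

**Part (c), upper bound.** Take an $\ell_1$-net of $\Delta^{K-1}$ with radius $1/T$ and size at most $(3T)^K$. For an attention $p$, write $\eta_j(p)=\alpha\mathbf 1[j=1]+\beta p_j$. To each net point $\hat p$, attach an expert that takes one extra step on the target:

$$v_1=0,\qquad v_{t+1}=v_t-Cg_t(v_t)-C\sum_j\eta_j(\hat p)g_{t,j}(v_t).$$

Let $w_t$ be the aggressive learner with attention $p$, and choose $\hat p$ with $\|p-\hat p\|_1\le1/T$. The increment of $v_t-w_t$ is

$$-Cg_t(v_t)-C\sum_j\eta_j(p)\big(g_{t,j}(v_t)-g_{t,j}(w_t)\big)-C\sum_j\big(\eta_j(\hat p)-\eta_j(p)\big)g_{t,j}(v_t).$$

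It has norm at most $3C$, since $v_t$ moves by at most $2C$ and $w_t$ by at most $C$. Thus $\|v_t-w_t\|\le3CT$. Its last term has norm at most $C/T$. By (4),

$$\|v_{t+1}-w_{t+1}\|^2\le\|v_t-w_t\|^2-2C\big(\ell_t(v_t)-\ell_t(w_t)\big)+6C^2+9C^2.$$

The expert therefore loses at most $15CT/2\le15\sqrt T$ more than the reference learner. Apply (6) with a uniform prior and $\gamma=\sqrt{2K\ln(3T)/T}$.

**Part (c), lower bound.** Let $m=\min\{K-1,\lfloor B\rfloor\}$. For $N=\lfloor m/(2\beta C)\rfloor\le T/2$ rounds, the target idles and task $i+1$ presents $e_i$, for each $i\in[m]$. Then test each $e_i$.

In hindsight, give task $i+1$ the attention $\mathbf 1[S_i>0]/m$, and give the remainder to the target. Before its test, coordinate $i$ equals $\mathbf 1[S_i>0]\,N\beta C/m$, where $N\beta C/m\in[1/4,1/2]$. Since $\mathbb E(S_i)_+\ge h/4$, the expected regret is at least $m(h/16-h/64)=\Omega(\sqrt{mT})$. $\square$

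### Proof of Theorem 2

**Regret of Algorithm 2.** Define $G_t$ as in (2), but with the sum over $s\le t$. Both $H_t$ and $G_t$ are Moreau envelopes of closed convex functions with compact domain. Hence they are convex, have 1-Lipschitz gradients, and grow quadratically. We track $Z_t=\int e^{-H_t}$ in two steps.

*Adding the loss.* After minimizing over $u_1,\dots,u_{t-1}$, the objective in (2) is 1-strongly convex in $u_t$. Since $\ell_t$ is 1-Lipschitz,

$$G_t(v)\ge H_t(v)+\min_u\Big\{\tfrac12\|u-\pi_t(v)\|^2+\gamma\ell_t(u)\Big\}\ge H_t(v)+\gamma\bar\ell_t(\pi_t(v))-\frac{\gamma^2}2.$$

Let $\hat\ell_t$ be the forecaster's expected loss at round $t$. By (5),

$$\ln\int e^{-G_t}\le\ln Z_t-\gamma\hat\ell_t+\gamma^2.\tag{8}$$

*Adding the step.* Put $Y(v)=\max_{0\le j\le K}\langle\nabla G_t(v),z_{t,j}\rangle$. By convexity,

$$H_{t+1}(v)=\min_{a\in\mathcal A_t}G_t(v-a)\ge G_t(v)-CY(v).$$

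Let $v$ have density proportional to $e^{-G_t}$. For any $a\in\mathbb R^d$, smoothness gives

$$-G_t(v)+\langle\nabla G_t(v),a\rangle\le-G_t(v-a)+\|a\|^2/2.$$

Exponentiating and integrating yields $\mathbb Ee^{\langle\nabla G_t(v),a\rangle}\le e^{\|a\|^2/2}$. Therefore $\mathbb Ee^{\rho Y}\le(K+1)e^{\rho^2/2}=e^{\rho^2}$. Since $C\le\rho$, Jensen's inequality gives $\mathbb Ee^{CY}\le e^{C\rho}$. Thus

$$\ln Z_{t+1}\le\ln\int e^{-G_t}+C\rho.\tag{9}$$

We have $Z_1=(2\pi)^{d/2}$. Every reference learner follows a feasible path, so $Z_{T+1}\ge(2\pi)^{d/2}e^{-\gamma L(\mathbf p)}$. Summing (8) and (9) gives

$$\mathbb E\hat L-L(\mathbf p)\le\gamma T+C\rho T/\gamma=2T\sqrt{\rho C}.$$

**Running time.** Program (2) has polynomial size. The zero path is feasible and all feasible endpoints have norm at most $CT$, so

$$\tfrac12(\|v\|-CT)_+^2\le H_t(v)\le\tfrac12\|v\|^2+\gamma T,\qquad\|\nabla H_t(v)\|\le\|v\|+CT.$$

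Hence all but $1/T$ of the mass lies in a ball of polynomial radius, on which $H_t$ has a polynomial Lipschitz constant.

We use the following consequence of [19]. Given an evaluation oracle for a convex Lipschitz function $H$ on a ball, the density proportional to $e^{-H}$ can be sampled to total variation $\varepsilon$ in time polynomial in the dimension, the radius, the Lipschitz constant and $1/\varepsilon$. Taking $\varepsilon=1/T$ and computing $\pi_t(v)$ to accuracy $1/T$ changes the expected loss by $O(1/T)$ per round.

**The single-task method.** Let $D=B+2$ and $\gamma=2D/\sqrt T\ge2C$. Start from $r_1=v_1=0$, predict $\langle v_t,x_{t,1}\rangle$, and update

$$r_{t+1}=r_t-\alpha Cg_t(r_t),\qquad v_{t+1}=\Pi_{t+1}\big(v_t-(\gamma+\alpha C)g_t(v_t)\big),$$

where $\Pi_t$ projects onto the ball of radius $D$ around $r_t$. By (3) and (4),

$$\|w_{t+1}-r_{t+1}\|\le\sqrt{\|w_t-r_t\|^2+C^2}+\beta C.$$

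Induction gives $\|w_{t+1}-r_{t+1}\|\le C\sqrt t+\beta Ct\le D$. So every reference learner stays in the ball, and $\|v_t-w_t\|\le2D$. Using (3) and (4) again,

$$\|v_{t+1}-w_{t+1}\|^2\le\|v_t-w_t\|^2-2\gamma\big(\ell_t(v_t)-\ell_t(w_t)\big)+4\beta CD+(\gamma+C)^2.$$

The regret is at most $2BD/\gamma+9\gamma T/8\le4D\sqrt T$. $\square$

### Proof of Theorem 3

We hide a key in the attention. Examples that do not depend on the key then make the reference learner compute pseudorandom bits, and the tests reward knowledge of those bits.

**Parameters.** Let $\nu=\lceil T^{\delta'}\rceil$ for a small rational constant $\delta'>0$. Extend the key by the complements of its bits and by the constants 0 and 1. Write the result as $s\in\{0,1\}^n$, with $n=\operatorname{poly}(\nu)$.

After unfolding and padding its circuit, each $F_s(i)$ is computed by a complete binary tree with $D=O(\log\nu)$ levels. Each leaf, at level 1, negates one bit of $s$. Every other node is a NOR gate. Set

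$$M=\min\{B^2,CT\}\ge T^\delta,\qquad N=\Big\lfloor\frac{\sqrt M}{4\beta C}\Big\rfloor\le\frac T4,\qquad A=\frac{N\beta C}{2n},\qquad m=\Big\lfloor\frac{A^2}{1000\cdot6^D}\Big\rfloor.$$

Then $\sqrt M/(16n)\le A\le\sqrt M/(8n)$. Since $n$ and $6^D$ are polynomial in $\nu$, we can choose $\delta'$ so that, for large $T$,

$$n+2\le K,\quad A\ge4,\quad m\ge9^D,\quad C\le3^{-D}/100,\quad3^{-D}\sqrt m\ge T^{-\delta/4}\sqrt M.$$

The reference learner gives attention $s_j/n$ to task $j+2$, for $j\in[n]$, and the remainder to task 2. We write $w^j$ for its coordinate along $e_j$. Before the tests, either the target idles or all tasks present the same vector. So the passive and aggressive rules agree.

**Loading the key.** There are three phases.

1. For $N_0=\lceil1/(\beta C)\rceil$ rounds, the target idles and all other tasks present $e_0/(N_0\beta C)$. This gives $w^0=1$.

2. Until $w^0\ge(n+1)A$, all tasks present $\zeta e_0$, where $\zeta$ is a multiple of $C/T$ with $\zeta w^0\in[1-C,1)$. Each round loses at most $C$ and raises $(w^0)^2$ by at least $C$. This takes at most $M/(16C)+1\le T/16+1$ rounds. So far, the state does not depend on $s$.

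3. For $N$ rounds, the target idles, task 2 presents $-e_0/2$, and task $j+2$ presents $(e_j-e_0)/2$. Throughout, $w^j\le A\le w^0$, so all margins are nonpositive. At the end, $w^j=s_jA$ and $w^0\in[A,A+C]$.

**Evaluating the trees.** Process the $G\le m2^D$ nodes of the trees for $F_s(1),\dots,F_s(m)$, children before parents. A node at level $l$ receives a fresh output vector $e_o$. Its inputs $e_u,e_v$ are its children's output vectors, or two more fresh vectors if it is a leaf. Put $a=3^{1-l}$. All tasks present

$$z=\frac12\Big(e_o+e_u+e_v+\frac{e_j}A+\mu\frac{e_0}A\Big),$$

where the term $e_j/A$ appears only at a leaf reading $s_j$. Over at most $5/C$ rounds, $\mu$ decreases from 3 to $2-a$ in steps of at most $C/2$. Note that $3/4\le\|z\|^2\le1$.

All coordinates are nonnegative and can only increase. Over all nodes, each of $w^0/A$ and $w^j/A$ rises by at most $7.5G/A^2$. Also $CA\le1/2$, so initially $w^0/A\le1+0.5/A^2$. Hence these ratios always exceed $1$ and $s_j$, respectively, by at most

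$$\xi=8G/A^2\le0.008\cdot3^{-D}.$$

At each node, the margin $\langle w,z\rangle$ starts at $3/2$ or more. Lowering $\mu$ reduces it by at most $C/2$, and an update raises it by an amount in $[3C/4,C]$. By induction, every round loses at most $C/2$ and ends with margin at least 1. Once an update has occurred, the margin also stays at most $1+C$.

Let $u_0,v_0$ be the initial input coordinates and let $o$ be the final output coordinate. Put $s'=s_j$ at a leaf and $s'=0$ elsewhere. Updates raise the output and both inputs equally, so twice the final margin is

$$3o+u_0+v_0+s'+2-a+\xi',\qquad0\le\xi'\le3\xi.$$

Either $o=0$ and this quantity is at least 2, or $o>0$ and it lies in $[2,2+2C]$. In both cases,

$$\big|3o-(a-u_0-v_0-s')_+\big|\le\varepsilon,\qquad\text{where }\varepsilon=2C+3\xi\le3^{-D}/16.$$

If both inputs have error at most $\varepsilon$, then the output has error at most $(2\varepsilon+\varepsilon)/3=\varepsilon$. Each output is used as an input at most once. By induction, a node at level $l$ outputs $3^{-l}$ times its Boolean value, up to $\varepsilon$. In particular, the coordinate $a_i$ of root $i$ satisfies $|a_i-3^{-D}F_s(i)|\le\varepsilon$.

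**Testing.** Test the $m$ roots, with one change. Draw the labels of test $i$ in advance, and negate them all if necessary so that $S_i\ge0$ when $F_s(i)=1$ and $S_i\le0$ when $F_s(i)=0$. Then $a_iS_i\ge3^{-D}(S_i)_+-\varepsilon h$.

The trees use at most $5G/C\le5T/64$ rounds, so the whole construction fits within $T$ rounds. Let $T'$ be the total number of idle and test rounds. Every other round loses at most $C$. By Lemma 5 and $m\ge9^D$, the reference learner's loss satisfies

$$L\le T'+CT-3^{-D}\Big(\sum_i(S_i)_+-\frac{mh}8\Big).\tag{10}$$

**Indistinguishability.** We may assume that the forecaster clips its predictions, since this cannot increase its loss. The input depends on $s$ only through $F_s(1),\dots,F_s(m)$. So a polynomial-time procedure with oracle access to $F_s$ can generate the input, run the forecaster, and compute

$$X=\hat L-T'+3^{-D}\sum_i(S_i)_+\in[-3T,3T].$$

If the oracle is a random function, then by symmetry the test labels are independent fair coins. In that case $\mathbb E\hat L\ge T'$, and so $\mathbb EX\ge3^{-D}mh/4$.

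With oracle $F_s$, the expectation of $X$ is smaller by at most 1 for all large $T$. Otherwise, accepting with probability $(X+3T)/(6T)$ would give advantage $1/(6T)$, which is inverse polynomial in $\nu$.

Combining this with (10) and (7), the expected regret is at least

$$\frac{3^{-D}mh}8-CT-1\ \ge\ \frac{T^{-\delta/4}\sqrt{MT}}{1024}-2\sqrt T-1.$$

Since $\sqrt M\ge T^{\delta/2}$, this exceeds $T^{-\delta}\sqrt{MT}$ for large $T$. $\square$

### Proof of Corollary 4

Here $B\asymp T^{1/2-b}$, $CT\asymp T^{1/2}$ and $\rho=O(\sqrt{\log T})$. By Theorem 1 and $\mathcal R^{\rm fix}\le\mathcal R^{\rm sch}$, the minimax regret is $\tilde\Theta(\sqrt{BT})$ in the first two rows and $\tilde\Theta(\sqrt{T\min\{K,B\}})$ in the third.

Theorem 2 gives $\tilde O(\sqrt{T\min\{B^2,CT\}})$ in polynomial time against all schedules. Theorem 3 matches this against fixed attention, under either rule, up to a factor $T^\delta$ for arbitrarily small $\delta$. Substituting the values of $B$, $CT$ and $K$ gives Table 1. $\square$
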